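# The centdian subtree and its multicriteria extensions in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a deterministic $O(n)$ algorithm for locating a centdian subtree of bounded length in a tree network with $n$ nodes. The subtree may contain partial edges, and the center and median weights are arbitrary nonnegative numbers. This improves the $O(n\log n)$ bound of Tamir, Puerto and Pérez-Brito to the optimal order. The linear bound holds more generally for any fixed number of criteria, each a nonnegative combination of the length of the facility and a fixed number of weighted center and median functions. Some criteria may be bounded from above while the largest of the others is minimized. Arithmetic operations and comparisons are counted at unit cost.

*Keywords:* Location; Tree; Centdian; Multicriteria optimization; Prune and search

## 1. Introduction

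A facility such as a rail line or a pipeline is too large to be represented by a point, and is better modeled as a connected part of a network. Minieka in 1985 [13] and Hakimi et al. in 1993 [8] studied the location of such facilities under a bound on their length. The usual objectives are the sum of the weighted distances to the customers (median) and the largest weighted distance (center). The centdian objective, proposed by Halpern in 1976 [9], combines the two.

For a subtree of a tree network, with partial edges allowed, each pure objective can be optimized in linear time. This was shown by Shioura and Shigeno in 1997 [16] for the unweighted center, by Tamir in 1998 [17] for the weighted median, and by Bhattacharya et al. in 2009 [3] for the weighted center. A point centdian can also be found in linear time [18]. For the centdian subtree, Tamir, Puerto and Pérez-Brito in 2002 [19] obtained an $O(n\log n)$ algorithm. Later work has treated more general ordered objectives [14,15], but to our knowledge $O(n\log n)$ has remained the best bound for the centdian subtree.

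In this paper we solve that problem in $O(n)$ time. We obtain the same bound for a model with any fixed number of center and median functions, each with its own nonnegative weights, which may appear together with the length in the objective and in upper bound constraints. For example, one can find in linear time a shortest subtree meeting given standards of equity and efficiency, or a centdian subtree of minimum worst-case regret over a fixed number of demand scenarios.

The algorithm in [19] searches for the optimal value of the center term with $O(\log n)$ tests, each taking linear time. To make later tests cheaper, one must discard parts of the tree. The difficulty is that the role of an edge depends both on the center value and on the marginal value of a unit of length. We search for both quantities, as the primal and dual variables of a saddle point problem of fixed dimension. A second difficulty is the choice of a root. The theorem in [19] that an optimal subtree contains a point centdian is not available for the general model. Instead, we show that some optimal subtree meets one of a fixed number of paths, and we turn its position along such a path into one more variable of an exact linear formulation.

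Several ingredients come from earlier work. The rooted formulation and the exchange argument in Proposition 1 follow [19]. Elimination of dominated customers is due to Megiddo [10] and was used for subtrees in [3]. We use the multidimensional search of Megiddo [11], which Agarwala and Fernández-Baca [1] applied to Lagrangian duals with a fixed number of multipliers. Advancing many binary searches at different speeds is an idea of Cole [4]. Removing leaf paths while accelerating later tests is an idea of Frederickson [5]; see also [6].

Section 2 defines the model and a rooted linear program, and puts the latter in saddle point form. Section 3 computes the saddle value in linear time. Section 4 recovers an optimal solution and reduces the location problem to a fixed number of rooted programs. Section 5 contains concluding remarks.

## 2. Formulation of the multicriteria subtree problem on a tree

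We follow the notation of [19] where possible. The tree $T=(V,E)$ has nodes $v_1,\dots,v_n$, $n\ge2$, and is rooted at an arbitrary node $v_1$. For $j\ge2$, the edge $e_j$ joins $v_j$ to its parent and has length $l_j>0$. We write $A(T)$ for the set of all points on the edges, $P[x,y]$ for the path between two points, and $d(x,y)$ for its length. A *subtree* is a nonempty closed connected subset $X$ of $A(T)$, and $L(X)$ is its length.

Let $V_j$ be the set of descendants of $v_j$, including $v_j$. Let $E_j$ be the set of indices of the edges of $P[v_1,v_j]$, and let $D_j=d(v_1,v_j)$. We write $a^+=\max\{a,0\}$. Running times refer to a random access machine with unit cost arithmetic and comparisons on real numbers.

Fix integers $r$ and $h$. Given nonnegative weights $u_{tj}$ and $w_{ij}$, define

$$M_t(X)=\max_j u_{tj}\,d(v_j,X),\quad t=1,\dots,r,\qquad S_i(X)=\sum_j w_{ij}\,d(v_j,X),\quad i=1,\dots,h.$$

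The criteria are

$$C_i(X)=\sum_{t=1}^r\alpha_{it}M_t(X)+S_i(X)+\gamma_iL(X)+\beta_i,\qquad i=1,\dots,h,$$

where $\alpha_{it},\gamma_i\ge0$ and $\beta_i$ is any real number. For a nonempty set $I\subseteq\{1,\dots,h\}$, the *multicriteria subtree problem* is

$$\min_X\ \max_{i\in I}C_i(X)\qquad\text{s.t. } C_i(X)\le0,\quad i\notin I. \tag{1}$$

The *centdian subtree problem* with length bound $L$ is the case $r=1$, $h=2$, $I=\{1\}$, $C_1=M_1+S_1$ and $C_2(X)=L(X)-L$.

Suppose first that $X$ must contain $v_1$. Let $y_j$ be the length of $X\cap e_j$, and put

$$Y_j=\sum_{k\in E_j}y_k,\qquad W_{ij}=\sum_{v_k\in V_j}w_{ik}.$$

Then $d(v_j,X)=D_j-Y_j$. For $z_t\ge0$, the bound $M_t(X)\le z_t$ says that $Y_j\ge D_j-z_t/u_{tj}$ whenever $u_{tj}>0$. Moreover, $S_i(X)+\gamma_iL(X)$ is affine in $y$, and its coefficients $\gamma_i-W_{ij}$ do not decrease as we move away from the root. We retain only these features, since the unrestricted problem will require the extra generality.

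A *rooted program* consists of a rooted tree, with notation as above, and the following data.

- A nonempty bounded closed box $Z_0\subset\mathbb R^q$.
- A list of *requirements* $(v_j,\delta)$, where $\delta$ is an affine function of $z$ with $\delta(z)\le D_j$ on $Z_0$. A node may carry several requirements.
- Functions $G_i(z,y)=g_i(z)+\sum_{j\ge2}c_{ij}y_j$, $i=1,\dots,h$, where $g_i$ is affine and
$$c_{ik}\le c_{ij}\quad\text{whenever } k\in E_j. \tag{2}$$

Call $y$ *admissible for $z$* if $0\le y\le l$ and $Y_j\ge\delta(z)$ for every requirement $(v_j,\delta)$. The vector $y=l$ is admissible for every $z\in Z_0$. The program is

$$\min\ \max_{i\in I}G_i(z,y)\qquad\text{s.t. } G_i(z,y)\le0\ \ (i\notin I),\quad z\in Z_0,\quad y\text{ admissible for }z. \tag{3}$$

Its size $N$ is $2n$ plus the number of requirements. The numbers $q$ and $h$ are fixed.

The part of $e_j$ which a rooted subtree must contain in order to meet the requirements has length

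$$y_j^0(z)=\min\Big\{l_j,\ \max_{(v,\delta):\,v\in V_j}\big(\delta(z)-D_j+l_j\big)^+\Big\}, \tag{4}$$

where an empty maximum is zero. For given $z$, the vector $y^0(z)$ is computed in one pass from the leaves to the root.

**Proposition 1.** *Let $z\in Z_0$. Every $y$ with $y^0(z)\le y\le l$ is admissible for $z$. For every admissible $y$ there is $\tilde y$ with $y^0(z)\le\tilde y\le l$ and $G_i(z,\tilde y)\le G_i(z,y)$ for all $i$.*

**Proof.** For a requirement $(v_j,\delta)$, summing (4) over $E_j$ gives at least $\min\{D_j,\delta(z)^+\}\ge\delta(z)$. This proves the first claim.

For the second, consider the polytope of admissible vectors $\tilde y$ with $G_i(z,\tilde y)\le G_i(z,y)$ for all $i$. Choose one minimizing $\sum_j|E_j|\tilde y_j$. Suppose that $\tilde y_j>0$ and $\tilde y_k<l_k$ for some $k\in E_j\setminus\{j\}$. Transfer a small amount from $\tilde y_j$ to $\tilde y_k$. No sum along a path from the root decreases, and by (2) no $G_i$ increases. This contradicts the choice of $\tilde y$.

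Hence $\tilde y$ fills an initial segment of every path from the root. For a requirement $(v_j,\delta)$, the filled segment of $P[v_1,v_j]$ has length at least $\delta(z)$. Thus $\tilde y\ge y^0(z)$. $\square$

To handle ties and infeasibility we use symbols $\varepsilon_0,\dots,\varepsilon_q,\eta_1,\dots,\eta_{q+h}$. They are adjoined to $\mathbb R$ in this order, and each is positive and smaller than every positive element of the field generated before it. Put $\mathbb F_\nu=\mathbb R(\varepsilon_0,\dots,\varepsilon_q,\eta_1,\dots,\eta_\nu)$. Until the end of Section 3, polytopes are taken over the largest of these fields. The theory of linear programming, and with it Proposition 1, holds over any ordered field. The cost of symbolic computation is accounted for in Section 3.2.

Define

$$\Lambda_0=\Big\{\lambda\ge0:\ \sum_{i\in I}\lambda_i=\varepsilon_0,\ \ \lambda_i\le1\ \ (i\notin I)\Big\},\qquad \Phi(z,y,\lambda)=\sum_{t=1}^q\varepsilon_tz_t+\sum_{i=1}^h\lambda_iG_i(z,y).$$

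Let $c_j(\lambda)=\sum_i\lambda_ic_{ij}$, and let $K(z,\lambda)$ be the minimum of $\Phi(z,y,\lambda)$ over the vectors $y$ admissible for $z$. By Proposition 1, on $Z_0\times\Lambda_0$ we have

$$K(z,\lambda)=\sum_t\varepsilon_tz_t+\sum_i\lambda_ig_i(z)+\sum_{j\ge2}\kappa_j(z,\lambda),\qquad \kappa_j=\min\{c_j(\lambda),0\}\,l_j+c_j(\lambda)^+y_j^0(z). \tag{5}$$

For nonempty polytopes $Z\subseteq Z_0$ and $\Lambda\subseteq\Lambda_0$, define

$$\operatorname{val}(Z,\Lambda)=\min_{z\in Z}\max_{\lambda\in\Lambda}K=\min_{(z,y)}\max_{\lambda\in\Lambda}\Phi=\max_{\lambda\in\Lambda}\min_{(z,y)}\Phi. \tag{6}$$

Here $(z,y)$ ranges over the polytope of pairs with $z\in Z$ and $y$ admissible for $z$. The equalities follow from the minimax theorem. We call $Z\times\Lambda$ the *domain*.

**Proposition 2.** *There are real numbers $\xi^*,\theta^*,z_1^*,\dots,z_q^*$ such that*

$$\operatorname{val}(Z_0,\Lambda_0)=\xi^*+\varepsilon_0\theta^*+\sum_{t=1}^q\varepsilon_tz_t^*.$$

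*Program (3) is feasible if and only if $\xi^*=0$. In that case its value is $\theta^*$, and it has an optimal solution with $z=z^*$.*

**Proof.** The maximum of $\Phi$ over $\Lambda_0$ is $\sum_{i\notin I}G_i^++\varepsilon_0\max_{i\in I}G_i+\sum_t\varepsilon_tz_t$. Introduce variables $\xi_i$ with $\xi_i\ge0$ and $\xi_i\ge G_i$ for $i\notin I$, and a variable $\theta$ with $\theta\ge G_i$ for $i\in I$. Then $\operatorname{val}(Z_0,\Lambda_0)$ is the minimum of $\sum_i\xi_i+\varepsilon_0\theta+\sum_t\varepsilon_tz_t$ over a pointed polyhedron with real data. It is attained at a vertex, which is real. On real points, this objective orders the vectors $(\sum_i\xi_i,\theta,z_1,\dots,z_q)$ lexicographically. The claims follow. $\square$

## 3. Pruning algorithm for computing $\operatorname{val}(Z,\Lambda)$

The algorithm shrinks the domain without changing its value, and shortens the description of $K$ on what remains.

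A *state* consists of a subtree $U$, which contains the root and is made of whole edges, a list of requirements, and a function $B(z,\lambda)$ which is affine in each of its two arguments separately. The root is never counted as a leaf. A state is *valid* on $Z\times\Lambda$ if the following conditions hold.

(a) Every requirement $(v_j,\delta)$ is at a leaf of $U$ and satisfies $\delta\le D_j$ on $Z$. Every leaf carries a requirement.

(b) On $Z\times\Lambda$ we have $K=B+\sum_{e_j\subseteq U}\kappa_j$, where $\kappa_j$ is computed from (4) and (5) using the current list.

A valid state remains valid on any smaller domain.

The root, the leaves and the nodes with at least two children in $U$ divide $U$ into edge-disjoint paths, called *arcs*. We store only the tree formed by the arcs, recording each arc by its two ends. The *size* $m$ of the state is the number of arcs plus the number of requirements. Thus a state occupies $O(m)$ space, however many edges $U$ has.

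The interiors of the arcs are accessed through the original tree. We compute once the linear functions

$$\Gamma_j(\lambda)=\sum_{k\in E_j}c_k(\lambda)\,l_k,\qquad j=1,\dots,n,$$

and a level ancestor structure, which after $O(n)$ preprocessing returns the ancestor of a given node at a given level in constant time [2]. Any node of an arc can then be reached by its position in constant time.

For the initial state, $U$ is the whole tree and $B$ consists of the first two sums in (5). We discard the requirements at the root, move every other requirement to a descendant leaf, and give the requirement $\delta=0$ to each leaf which has none. Moving $(v_j,\delta)$ to a descendant does not change (4), because $\delta\le D_j$. Hence this state is valid on $Z_0\times\Lambda_0$, and its size is at most $N$.

The algorithm is recursive. A call at depth $\nu$ receives a domain described over $\mathbb F_\nu$ and a state valid on it, and returns the value of that domain. The initial call has depth zero. The domain is changed only by the following operation.

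**Query.** Let $f$ be an affine function of $z$ with real coefficients. If $f$ vanishes on $Z$, answer $0$. Otherwise, if $f\ge0$ on $Z$ answer $+$, and if $f\le0$ on $Z$ answer $-$. In the remaining case put

$$\varphi(\omega)=\operatorname{val}(Z\cap\{f=\omega\},\Lambda),$$

and compute $\varphi(0)$ and $\varphi(\eta_{\nu+1})$ by two recursive calls on copies of the current state. If $\varphi(\eta_{\nu+1})<\varphi(0)$, replace $Z$ by $Z\cap\{f\ge0\}$ and answer $+$. Otherwise replace $Z$ by $Z\cap\{f\le0\}$ and answer $-$.

A query about a function of $\lambda$ is defined in the same way, slicing and restricting $\Lambda$, except that the comparison leading to the answer $+$ is $\varphi(\eta_{\nu+1})>\varphi(0)$.

A *test* is a real affine function of $z$ alone or of $\lambda$ alone. It is *settled* when we know that it is nonnegative throughout the current domain, or know that it is nonpositive throughout. To settle many tests with few queries we use the following theorem of Megiddo [11].

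*In fixed dimension, suppose that an oracle gives the sign of any affine function at an unknown point. Given $J$ affine functions, a deterministic procedure finds the signs of at least half of them at that point, using $O(1)$ oracle calls and $O(J)$ further time.*

(The procedure in [11] finds a constant fraction of the signs. A constant number of repetitions gives one half.)

As long as the size $m$ is positive, the algorithm performs a *phase* with three steps.

**Step 1: form the jobs.** At each leaf with $s\ge2$ requirements, form $\lfloor s/2\rfloor$ disjoint pairs. Each pair $\delta,\delta'$ gives a *pair job*, whose only test is $\delta-\delta'$.

Each leaf with exactly one requirement $\delta$ gives an *arc job*, provided that the arc ending there has at most $18N/m$ edges. Let $v_{j_0},\dots,v_{j_b}$ be the nodes of this arc from top to bottom. The job consists of two binary searches. The first uses the tests $c_{j_s}(\lambda)$ to find $a\in\{0,\dots,b\}$ such that, on $\Lambda$,

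$$c_{j_s}\le0\quad(1\le s\le a),\qquad c_{j_s}\ge0\quad(a<s\le b).$$

This is possible because $c_{j_s}(\lambda)$ is nondecreasing in $s$, by (2) and $\lambda\ge0$. The second uses the tests $\delta(z)-D_{j_s}$ to find $a'\in\{0,\dots,b\}$ such that, on $Z$,

$$\delta\le D_{j_{a'}},\qquad\text{and}\quad \delta\ge D_{j_{a'-1}}\ \text{ if } a'>0.$$

**Step 2: run the jobs.** In one *round*, collect the next test of each unfinished job. Apply Megiddo's procedure to the tests in $z$ and then to the tests in $\lambda$, with queries serving as the oracle. Advance each job whose test is settled. Repeat until at least half of the jobs are finished. The state is not modified in this step.

**Step 3: prune.** For each finished pair job, keep a requirement known to be the larger on $Z$ and delete the other.

For each finished arc job, delete the arc from $U$, keeping its top node, and add to $B$ the function

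$$\begin{cases}\Gamma_{j_a}(\lambda)-\Gamma_{j_0}(\lambda), & a'\le a,\\[2pt] \Gamma_{j_{a'-1}}(\lambda)-\Gamma_{j_0}(\lambda)+c_{j_{a'}}(\lambda)\big(\delta(z)-D_{j_{a'-1}}\big), & a'>a.\end{cases} \tag{7}$$

Replace its requirement by $(v_{j_0},\delta)$ if $a'=0$, and by the constant requirement $(v_{j_0},D_{j_0})$ otherwise.

Finally, discard the requirements at the root, move all others to descendant leaves of the new $U$, and merge the two arcs at each nonroot node which is left with one child.

When $m=0$ we have $K=B$ on the domain, and the call returns $\min_{z\in Z}\max_{\lambda\in\Lambda}B(z,\lambda)$.

### 3.1. Validity of the pruning algorithm

A query makes recursive calls only if $f$ takes both signs on the polytope concerned. The maximum of $f$ is then a positive element of $\mathbb F_\nu$, so it exceeds $\eta_{\nu+1}$. Both slices are therefore nonempty, and each lowers $\dim Z+\dim\Lambda$ by one. Thus the recursion has depth less than $q+h$. By induction on this dimension, we may assume that the recursive calls return correct values.

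**Proposition 3.** *A query does not change $\operatorname{val}(Z,\Lambda)$. A round settles at least half of its tests.*

**Proof.** Consider a query in $z$ which changes $Z$. By the second expression in (6), $\varphi$ is the value of a linear minimization problem as a function of one right-hand side. It is therefore convex and piecewise linear, with breakpoints in $\mathbb F_\nu$, and its minimum is $\operatorname{val}(Z,\Lambda)$. The difference $\varphi(\eta_{\nu+1})-\varphi(0)$ has the sign of the right derivative at zero. If it is negative, the minimum is attained at some $\omega\ge0$. Otherwise it is attained at some $\omega\le0$. In both cases the query keeps a minimizer.

For a query in $\lambda$, the last expression in (6) shows that $\varphi$ is concave and piecewise linear, with maximum $\operatorname{val}(Z,\Lambda)$. The same argument applies.

A query cuts a polytope only by a hyperplane through its relative interior, so the dimension of the retained polytope is unchanged. It follows that each answer about $z$ is the sign of the queried function at every relative interior point of the polytope $Z$ left at the end of the round.

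The conclusions of Megiddo's procedure hold at every real point consistent with the answers. Solvability of a real system of linear equations and strict inequalities is unaffected by passing to a larger ordered field. Hence such real points exist, and the conclusions also hold at all consistent points over our field. In particular they hold on the relative interior of $Z$, and as weak inequalities on all of $Z$. The argument for $\Lambda$ is identical. $\square$

**Proposition 4.** *The state at the end of a phase is valid on the current domain.*

**Proof.** Deleting the smaller of two requirements at the same leaf does not affect (4).

Consider a finished arc job. Its requirement $\delta$ is the only one which affects the edges of the arc. For $s\le a$ we have $\kappa_{j_s}=c_{j_s}l_{j_s}$, and for $s>a$ we have $\kappa_{j_s}=c_{j_s}y^0_{j_s}$. Also,

$$y^0_{j_s}=\begin{cases}l_{j_s}, & s<a',\\ \delta-D_{j_{s-1}}, & s=a',\\ 0, & s>a'.\end{cases}$$

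Hence $\sum_{s=1}^b\kappa_{j_s}$ equals (7), which is affine in $z$ and in $\lambda$ separately.

The other edges affected by this requirement lie on $P[v_1,v_{j_0}]$. For them, (4) is unchanged if $\delta$ is replaced by $\min\{\delta,D_{j_0}\}$, and on $Z$ this is exactly the new requirement. Thus (b) is preserved.

Requirements at the root affect no edge, and moving the others downward does not change (4), as observed above. Each surviving leaf keeps a requirement, and each new leaf receives one from a deleted arc. This gives (a). $\square$

### 3.2. Complexity of the pruning algorithm

Put $\mu(m)=\log_2(2N/m)$, so that $\mu(m)\ge1$ for $1\le m\le N$. The number $N$ is the same in all recursive calls.

**Proposition 5.** *A phase which starts with size $m$ makes $O(\mu(m))$ queries, takes $O(m\mu(m))$ time apart from these queries, and ends with size at most $35m/36$.*

**Proof.** There are at most twice as many arcs as leaves, and at least as many requirements as leaves. Hence there are at least $m/3$ requirements. Since $\lfloor s/2\rfloor\ge s/3$ for $s\ge2$, Step 1 would create at least $m/9$ jobs if there were no limit on the number of edges of an arc. The arcs are edge-disjoint, so fewer than $m/18$ of them have more than $18N/m$ edges. The number $J$ of jobs therefore satisfies $m/18\le J\le m$.

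Every job needs at most $\tau=O(\mu(m))$ tests. While more than $J/2$ jobs are unfinished, a round settles more than $J/4$ tests. There are at most $J\tau$ tests in all, so there are at most $4\tau$ rounds. Each uses $O(1)$ queries and $O(m)$ further time. Steps 1 and 3 work on the tree of arcs and take $O(m)$ time.

Each finished job removes an arc or a requirement, and nothing in Step 3 increases the size. Thus the size falls by at least $J/2\ge m/36$. $\square$

**Proposition 6.** *The algorithm computes $\operatorname{val}(Z_0,\Lambda_0)$ in $O(N)$ time.*

**Proof.** Correctness follows from Propositions 3–5.

We first count the operations on domains. These are finding the range of a queried function, comparing returned values, and computing the final minimax of $B$. By Proposition 5, a call has $O(\log N)$ phases and makes $O(\log^2N)$ queries. The recursion has bounded depth, so there are $(\log N)^{O(1)}$ calls in all, and every domain is described by $O(\log^2N)$ constraints.

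The minimax of $B$ is a linear program in $q+1$ variables, with the constraints of $Z$ and one constraint for each vertex of $\Lambda$. Since the dimensions are fixed, every operation on a domain can be done by enumerating vertices, with $(\log N)^{O(1)}$ field operations. The symbols enter only through the right-hand sides of the domain constraints and the term $\sum_t\varepsilon_tz_t$ of $B$. By Cramer's rule, all numbers needed are rational functions of bounded degree in a fixed number of symbols, so each field operation takes constant time. The total cost of the operations on domains is $(\log N)^{O(1)}=O(N)$.

All other work is done with real numbers. We claim that, for a call with initial size $m\ge1$ and $\dim Z+\dim\Lambda\le k$, this work is

$$O\big(m\,\mu(m)^{k+1}\big), \tag{8}$$

including the recursive calls. We use induction on $k$. A phase of size $m'$ makes $O(\mu(m'))$ recursive calls, and none if $k=0$. Each costs $O(m'\mu(m')^k)$, including the copying of the state. Hence the phase costs $O(m'\mu(m')^{k+1})$. For $m'\le m$,

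$$m'\mu(m')^{k+1}\le m'\,\mu(m)^{k+1}\big(1+\log_2(m/m')\big)^{k+1}=O\big(\sqrt{mm'}\,\mu(m)^{k+1}\big).$$

The sizes $m'$ decrease geometrically, so summing over the phases gives (8).

Finally, $m\,\mu(m)^{k+1}=O(N)$ for $1\le m\le N$ and fixed $k$. $\square$

## 4. Finding an optimal subtree

We first complete the solution of the rooted program, and then remove the restriction that the facility contain the root.

**Theorem 1.** *For fixed $q$ and $h$, a rooted program of size $N$ can be solved, or shown to be infeasible, in $O(N)$ time.*

**Proof.** By Propositions 2 and 6, in $O(N)$ time we either detect infeasibility or obtain $\theta^*$ and $z^*$. By Proposition 1, the system

$$y^0(z^*)\le y\le l,\qquad G_i(z^*,y)\le\theta^*\ \ (i\in I),\qquad G_i(z^*,y)\le0\ \ (i\notin I)$$

is then solvable, and any solution gives an optimal pair $(z^*,y)$. A linear program with bounded variables and a fixed number of other constraints can be solved in linear time (Zemel [20]; see also [12]). This provides $y$. $\square$

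For a nonempty finite set $Q$ of points, let $[Q]$ be the smallest subtree containing $Q$. The next proposition turns bounds on the distances into a subtree whose length has a convenient form.

**Proposition 7.** *Given $x\in A(T)$ and $\rho_1,\dots,\rho_n\ge0$, one can construct in $O(n)$ time a subtree $X$ containing $x$, such that $d(v_j,X)\le\rho_j$ for all $j$ and, for some $Q\subseteq V$,*

$$L(X)=L([Q\cup\{x\}])-\sum_{v_j\in Q}\rho_j. \tag{9}$$

**Proof.** For this proof, root the tree at $x$. Whenever $d(v_j,x)>\rho_j$, let $x_j$ be the point of $P[v_j,x]$ at distance $\rho_j$ from $v_j$. Let $X$ be the subtree spanned by $x$ and these points. It is computed in one pass, as in (4).

For each leaf of $X$ other than $x$, choose one node $v_j$ such that $x_j$ is that leaf. Let $Q$ be the set of chosen nodes. The paths $P[x_j,v_j]$, $v_j\in Q$, descend from distinct leaves of $X$. They are therefore pairwise disjoint, and each meets $X$ only in $x_j$. Together with $X$ they form $[Q\cup\{x\}]$, which proves (9). $\square$

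Choose a point minimizing $M_t(\{x\})$ for each $t$, and a point minimizing $S_i(\{x\})$ for each $i$. A weighted center and a weighted median of a tree can be found in $O(n)$ time, by [10] and [7] respectively. For each chosen point, take a path from $v_1$ to a node which contains that point. We call these $r+h$ paths the *principal paths*.

**Proposition 8.** *For every subtree $X$ there is a subtree $X'$ which meets a principal path and satisfies $C_i(X')\le C_i(X)$ for all $i$.*

**Proof.** The union $P$ of the principal paths is a subtree. Suppose that $X\cap P=\emptyset$. Let $x$ be the point of $P$ closest to $X$, and put $\Delta=d(x,X)>0$. Let $\Omega$ be the component of $A(T)\setminus\{x\}$ containing $X$. Then $\Omega\cap P=\emptyset$.

Apply Proposition 7 at $x$ with $\rho_j=d(v_j,X)+\Delta$, obtaining $X'$ and $Q$. If $Q$ is empty, then $L(X')=0$. Otherwise, joining $x$ and the nodes of $Q$ to $X$ by shortest paths shows that

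$$L([Q\cup\{x\}])\le L(X)+\Delta+\sum_{v_j\in Q}d(v_j,X)\le L(X)+\sum_{v_j\in Q}\rho_j.$$

In both cases $L(X')\le L(X)$.

Each function $S_i(\{\cdot\})$ and $M_t(\{\cdot\})$ is convex along paths and has a minimizer outside $\Omega$. Hence none of them decreases when we move from $x$ into $\Omega$.

For $S_i$, this implies that the weight of the nodes in $\Omega$ is at most the weight of the other nodes. In passing from $X$ to $X'$, the distance of a node in $\Omega$ increases by at most $\Delta$. The distance of every other node decreases by at least $\Delta$, because $x\in X'$. Thus $S_i(X')\le S_i(X)$.

If $M_t(\{x\})=0$, then $M_t(X')=0$. Otherwise the maximum defining $M_t(\{x\})$ is attained at some $v_j\notin\Omega$, since if it were attained only in $\Omega$, a small move into $\Omega$ would decrease it. Therefore

$$M_t(X')\le M_t(\{x\})=u_{tj}\,d(v_j,x)\le M_t(X).$$

The result follows because $\alpha_{it},\gamma_i\ge0$. $\square$

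We now associate a rooted program with a path $\Pi=P[v_1,v_\pi]$. For $0\le\sigma\le D_\pi$, let $x(\sigma)$ be the point of $\Pi$ at distance $\sigma$ from $v_1$. Let $s_j$ be the length of $\Pi\cap P[v_1,v_j]$.

If a subtree $X$ meets $\Pi$, its point closest to $v_1$ is $x(\sigma)$ for some $\sigma$. The rooted subtree $\hat X=X\cup P[v_1,x(\sigma)]$ then satisfies

$$L(X)=L(\hat X)-\sigma,\qquad d(v_j,X)=d(v_j,\hat X)+(\sigma-s_j)^+. \tag{10}$$

We treat $\sigma$ as a variable and drop the condition that $\hat X$ has no branches above $x(\sigma)$. Proposition 9 will show that this relaxation is exact.

Put $H=L(A(T))$. Enlarge $T$ by attaching a pendant edge of length $H$ to each node $v_j$, with variable $y'_j$. These edges ensure that the requirements can be met for every $z$ in the box. Attach also a separate copy of $\Pi$ to the root, with variables $y''_k$, $k\in E_\pi$. It represents the contribution of the terms $(\sigma-s_j)^+$ to the median functions. The symbols $y_j$ and $Y_j$ continue to refer to the original edges.

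Let $z=(z_1,\dots,z_r,\sigma)$, and let $Z_0$ be given by $0\le z_t\le H\max_ju_{tj}$ and $0\le\sigma\le D_\pi$. The requirements are

$$Y_j\ge D_j-\frac{z_t}{u_{tj}},\qquad Y_j+y'_j\ge D_j-\frac{z_t}{u_{tj}}+\sigma-s_j\qquad\text{whenever }u_{tj}>0, \tag{11}$$

$$Y_\pi\ge\sigma,\qquad \sum_{k\in E_\pi}y''_k\ge\sigma. \tag{12}$$

Each left-hand side is a sum along a path from the root of the enlarged tree. On $Z_0$, the right-hand side is at most the length of that path. Define

$$G_i=\sum_t\alpha_{it}z_t+\sum_{j\ge2}W_{ij}(l_j-y_j)+\sum_{k\in E_\pi}(W_{i1}-W_{ik})\,y''_k+\gamma_i\Big(\sum_{j\ge2}y_j+\sum_{j\ge1}y'_j-\sigma\Big)+\beta_i.$$

The coefficients of $y_j$, $y'_j$ and $y''_k$ are $\gamma_i-W_{ij}$, $\gamma_i$ and $W_{i1}-W_{ik}$, so (2) holds. We have obtained a rooted program of size $O(n)$ with $q=r+1$.

**Proposition 9.** *For every subtree $X$ meeting $\Pi$ there are $z\in Z_0$ and an admissible $(y,y',y'')$ with $G_i=C_i(X)$ for all $i$. Conversely, from any $z\in Z_0$ and any admissible $(y,y',y'')$ one can construct in $O(n)$ time a subtree $X$ of $T$ with $C_i(X)\le G_i$ for all $i$.*

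**Proof.** We use two relations, valid for all admissible vectors:

$$\sum_jw_{ij}(D_j-Y_j)=\sum_{j\ge2}W_{ij}(l_j-y_j),\qquad \sum_jw_{ij}(\sigma-s_j)^+\le\sum_{k\in E_\pi}(W_{i1}-W_{ik})\,y''_k. \tag{13}$$

The first follows by changing the order of summation. For the second, suppose that $y''$ fills exactly the initial segment of length $\sigma$. Then $(\sigma-s_j)^+$ is the sum of $y''_k$ over those $k\in E_\pi$ with $v_j\notin V_k$, so equality holds. This choice of $y''$ minimizes the right-hand side subject to (12), because the coefficients are nonnegative and nondecreasing along $\Pi$.

Given $X$, define $\sigma$ and $\hat X$ as in (10). Put $z_t=M_t(X)$ and $y'=0$. Let $y$ describe $\hat X$, and let $y''$ fill the initial segment of length $\sigma$. Then (12) holds, and (10) gives (11). By (10) and (13), $G_i=C_i(X)$.

For the converse, apply Proposition 7 with $x=x(\sigma)$ and

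$$\rho_j=D_j-Y_j+(\sigma-s_j-y'_j)^+\ge0,$$

obtaining $X$ and $Q$. By (11), $u_{tj}\rho_j\le z_t$ for all $t$ and $j$, so $M_t(X)\le z_t$. Since $\rho_j\le D_j-Y_j+(\sigma-s_j)^+$, the value $S_i(X)$ is at most the sum of the two right-hand sides in (13). It remains to prove

$$L(X)\le\sum_{j\ge2}y_j+\sum_{j\ge1}y'_j-\sigma. \tag{14}$$

If $Q$ is empty, then $L(X)=0$ and (14) follows from (12). Otherwise let $E_Q=\bigcup_{v_j\in Q}E_j$, and let $s_{\min}$ and $s_{\max}$ be the extreme values of $s_j$ over $Q$. Then

$$L([Q\cup\{x,v_1\}])=\sum_{k\in E_Q}l_k+(\sigma-s_{\max})^+.$$

The edges indexed by $E_\pi\cap E_Q$ have total length $s_{\max}$. Hence (12) gives

$$(\sigma-s_{\max})^+\le\sum_{k\in E_\pi\setminus E_Q}y_k.$$

Every $k\in E_Q$ belongs to $E_j$ for some $v_j\in Q$, and $l_k-y_k\ge0$. Thus $\sum_{k\in E_Q}(l_k-y_k)\le\sum_{v_j\in Q}(D_j-Y_j)$. Combining these relations,

$$L([Q\cup\{x,v_1\}])\le\sum_{k\ge2}y_k+\sum_{v_j\in Q}(D_j-Y_j).$$

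All points of $Q\cup\{x\}$ lie at or below $x(\min\{\sigma,s_{\min}\})$. Omitting $v_1$ from the spanning set therefore saves a length of at least

$$\min\{\sigma,s_{\min}\}\ge\sigma-\sum_{v_j\in Q}(\sigma-s_j)^+.$$

By (9),

$$L(X)\le\sum_{k\ge2}y_k-\sigma+\sum_{v_j\in Q}\big(D_j-Y_j+(\sigma-s_j)^+-\rho_j\big).$$

Each term of the last sum equals $(\sigma-s_j)^+-(\sigma-s_j-y'_j)^+$, which is at most $y'_j$. This proves (14). $\square$

**Theorem 2.** *For fixed $r$ and $h$, the multicriteria subtree problem (1) on a tree with $n$ nodes can be solved, or shown to be infeasible, deterministically in $O(n)$ time. In particular, an optimal centdian subtree of length at most $L$ can be found in $O(n)$ time.*

**Proof.** Find the principal paths, and solve the rooted program of each by Theorem 1. This takes $O(n)$ time.

By Proposition 8 and the first part of Proposition 9, every feasible subtree gives a feasible solution, with no larger objective value, to one of these programs. Thus (1) is infeasible if all of them are. Otherwise take an optimal solution of a program whose value is smallest. The second part of Proposition 9 turns it into a feasible subtree with no larger objective value. That subtree is optimal. $\square$

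**Corollary 1.** *Let $M$ and $S$ be center and median functions with nonnegative weights. The following subtree problems can be solved in $O(n)$ time.*

(i) *Minimize one of $M(X)$, $S(X)$ and $L(X)$, subject to upper bounds on the other two.*

(ii) *Given a fixed number of scenarios, each with its own nonnegative center and median weights, find a subtree of length at most $L$ minimizing the largest regret. The regret in a scenario is the centdian value of the subtree minus the optimal centdian value for that scenario.*

**Proof.** Part (i) is a case of (1). For (ii), compute the optimal value $C_i^*$ of each scenario by Theorem 2. Then solve (1) with the objective criteria $M_i+S_i-C_i^*$ and the constraint $L(X)-L\le0$. $\square$

## 5. Conclusion

A centdian subtree of a tree network can be located in linear time when partial edges are allowed. Combining the weighted center and weighted median objectives is therefore asymptotically no harder than optimizing either one. The order of the bound is optimal, since an optimal subtree may have a linear number of partial edges to report. The same bound holds for any fixed number of criteria of the form considered in (1).

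The constant in the running time grows rapidly with $r$ and $h$, because of the nested multidimensional searches, and we have not tried to optimize it. The method also uses the fact that only the largest requirement at a leaf matters. This fails for the sum of the $k$ largest weighted distances, so our results do not cover that objective or the general ordered median objective of [15].
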